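# Linear Regression with Limited Observation, One Block at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Koren (2012) showed that Ridge and Lasso regressors can be learned from a few attributes of each training example, at a total cost in attributes that matches the standard full-information bounds. We give one short proof of both results, with smaller constants. The learner fills in a gradient estimate block by block, taking each block from a different example. This estimate obeys the same norm bound as the gradient of a fully observed example. Clipping, the analysis of its bias and second-order regret bounds therefore become unnecessary.

The argument also gives their guarantee for Support-vector regression, with a polynomial instead of a quasi-polynomial dependence on the accuracy.

## 1. Introduction

The data for a regression study are often bought one measurement at a time. A clinic may have many volunteers and still be unable to run more than a handful of tests on any one of them.

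Suppose that each example has $d$ attributes and that the learner may inspect about $k$ of them. Cesa-Bianchi et al. (2010) raised a question that can be put as follows: *are $d/k$ partially observed examples worth as much as one fully observed example?* Hazan and Koren (2012) gave a positive answer for Ridge and Lasso regression, in the sense that the sample complexity bounds agree. They also obtained a weaker bound for Support-vector regression (SVR).

Their algorithms sample $k$ attributes, scale them up by $d/k$, and take a gradient step after every example. The scaling is the source of the difficulty. In the Lasso case it produces gradient entries of order $d/k$, on which the ordinary analysis of multiplicative updates loses a factor of $d/k$ in sample complexity. To avoid the loss they clip the entries, prove a second-order regret bound for the clipped vectors, bound the second moment of each entry, and control the bias caused by clipping.

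We avoid this scaling by reading the question literally. Hold the regressor fixed for $\lceil d/k\rceil$ examples, and let each of them supply $k$ coordinates of the gradient. The analysis of a gradient method needs the mean of the estimate, and either its expected squared 2-norm or a bound on its entries. *All three depend only on the distributions of the individual coordinates.* So it does not matter that the coordinates come from different examples, and the elementary full-information analysis applies. None of the four steps above is needed. Ridge regression, whose original proof was already short, is covered by the same algorithm and proof.

Table 1 lists the number of examples that suffice for expected excess risk $\varepsilon$ against regressors of norm at most $B$.

| Regression | This paper | Hazan & Koren (2012) |
|:---:|:---:|:---:|
| Ridge | $16B^4\,\frac{d}{k\varepsilon^2}$ | $32B^4\,\frac{d}{k\varepsilon^2}$ |
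| Lasso | $16B^4\,\frac{d\log 2d}{k\varepsilon^2}$ | $160B^4\,\frac{d\log 2d}{k\varepsilon^2}$ |
| SVR | $4B^2\,\frac{d}{k\varepsilon^2}$ | $O\left(\frac dk\right)\cdot e^{O(\log^2 (B/\varepsilon))}$ |

Table 1. Sample complexity. In both columns, Ridge and Lasso observe at most $k+1$ attributes per example. The SVR budget holds in expectation, and is $k$ here and $k+6$ there.

### 1.1. Related work

Learning with limited attribute observation (LAO) goes back to Ben-David and Dichterman (1998). The other proof of the Ridge and Lasso bounds known to us is that of Kukliansky and Shamir (2014), who extend the scheme of Hazan and Koren to non-uniform sampling.

The closest precedent for our estimator is the Exploration algorithm of Murata and Suzuki (2018), which also concatenates gradient blocks taken from different examples. They study sparse regression under restricted strong convexity, and compute each prediction exactly by observing the whole support of a sparse iterate. Simulating one round of full information by a phase of partial observations is also familiar from bandit problems (Awerbuch & Kleinberg, 2004).

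Our other two ingredients are known as well. The one-attribute estimate of a prediction is that of Cesa-Bianchi et al. (2010) for the 1-norm, and that of Hazan and Koren, following Clarkson et al. (2010), for the 2-norm. The update rule is dual averaging (Nesterov, 2009) with its usual potential analysis (see Cesa-Bianchi & Lugosi, 2006). For Lasso it is the EG$^\pm$ algorithm of Kivinen and Warmuth (1997). Our contribution is to show that this combination gives the Hazan–Koren bounds with no further work. We prove the required properties of each ingredient below.

## 2. Setting and Result Statement

### 2.1. Linear regression

The training set consists of $m$ independent examples $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ from an unknown distribution $\mathcal D$. The learner sees each label and chooses which attributes $\mathbf x[i]$ to observe. It aims to minimize the risk

$$L_{\mathcal D}(\mathbf w)=\mathbf E\big[f(\mathbf w^\top\mathbf x-y)\big]\qquad\text{subject to}\qquad\|\mathbf w\|_p\le B .$$

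With $q$ denoting the exponent dual to $p$, the three problems are:

- **Ridge regression:** $p=q=2$ and $f(r)=\frac12r^2$.
- **Lasso regression:** $p=1$, $q=\infty$ and $f(r)=\frac12r^2$.
- **Support-vector regression:** $p=q=2$ and $f(r)=\max\{0,|r|-\delta\}$, where $\delta\ge0$.

Throughout we make the assumptions of Hazan and Koren: almost surely,

$$\|\mathbf x\|_q\le1\qquad\text{and}\qquad|y|\le B. \tag{1}$$

The budget parameter is an integer $1\le k\le d$. The restriction $k\le d$ is implicit in their work too, since their bounds would otherwise tend to zero as $k$ grows with $m$ fixed.

### 2.2. Known limitations

The following lower bounds are given for context, and we neither use nor reprove them. Ridge regression requires $\Omega(d/k\varepsilon^2)$ examples when $\varepsilon=\Omega(1/\sqrt d)$ (Hazan & Koren, 2012), and Lasso requires $\Omega(d/k\varepsilon)$ (Cesa-Bianchi et al., 2010). Arbitrary accuracy is in general unattainable with one attribute per example for the squared loss, and with any fixed number of attributes for the absolute loss (Bullins et al., 2016).

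### 2.3. The results

The main result of Hazan and Koren (their Theorems 3.1 and 3.4) is that an efficient learner observing $k+1$ attributes per example can attain expected excess risk at most

$$4B^2\sqrt{\frac{2d}{km}}\quad\text{for Ridge},\qquad\qquad 4B^2\sqrt{\frac{10\,d\log 2d}{km}}\quad\text{for Lasso, if } m\ge\log 2d .$$

Theorem 3.1 below proves this with the factors $2$ and $10$ removed, and for every $m\ge1$. The learner that attains the bounds differs from their algorithms AERR and AELR, and this change is what shortens the proof. It has the same attribute budget and runs in linear time. Theorem 4.1 implies the SVR guarantee of their Theorem 4.4.

## 3. An algorithm for LAO least-squares regression

In this section the loss is the squared loss, so $\nabla L_{\mathcal D}(\mathbf w)=\mathbf E[(\mathbf w^\top\mathbf x-y)\,\mathbf x]$. Put

$$n=\lceil d/k\rceil,\qquad T=\lceil m/n\rceil ,$$

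and fix a partition of $[d]$ into blocks $I_1,\dots,I_n$ of size at most $k$. Since $n\le 2d/k$, we have $T\ge km/2d$.

### 3.1. Ridge and Lasso regression

Procedure 1 turns $n$ examples into one gradient estimate. The probabilities in its third line sum to at most one because $\|\mathbf w\|_p\le B$.

> **Procedure 1** BlockGrad
>
> **Input:** regressor $\mathbf w$ with $\|\mathbf w\|_p\le B$
>
> 1. **for** $b=1$ **to** $n$ **do**
> 2. &emsp; Take a fresh example $(\mathbf x,y)$
> 3. &emsp; Draw $j\in[d]$ with probability $\pi_j=|\mathbf w[j]/B|^p$, and no index with the remaining probability
> 4. &emsp; Observe $\mathbf x[j]$ and set $\hat y\leftarrow\mathbf w[j]\,\mathbf x[j]/\pi_j$; if no index was drawn, set $\hat y\leftarrow0$
> 5. &emsp; For each $i\in I_b$, observe $\mathbf x[i]$ and set $\tilde{\mathbf g}[i]\leftarrow(\hat y-y)\,\mathbf x[i]$
> 6. **return** $\tilde{\mathbf g}$

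Algorithm 2 accumulates these estimates. It maps their sum to a regressor through the gradient of a smoothed $q$-norm:

$$\Phi(\boldsymbol\theta)=\sqrt{1+\|\boldsymbol\theta\|_2^2}\quad\text{for }p=2,\qquad\qquad\Phi(\boldsymbol\theta)=\log\sum_{i=1}^d2\cosh\boldsymbol\theta[i]\quad\text{for }p=1 .$$

Thus $\Phi(\mathbf 0)=1$ for Ridge and $\Phi(\mathbf 0)=\log 2d$ for Lasso.

> **Algorithm 2** Block regression, with parameters $B,\eta>0$
>
> 1. $\boldsymbol\theta_1\leftarrow\mathbf 0$ and $\mathbf w_1\leftarrow\mathbf 0$
> 2. **for** $t=1$ **to** $T-1$ **do**
> 3. &emsp; $\tilde{\mathbf g}_t\leftarrow\mathrm{BlockGrad}(\mathbf w_t)$
> 4. &emsp; $\boldsymbol\theta_{t+1}\leftarrow\boldsymbol\theta_t-\eta\tilde{\mathbf g}_t$ and $\mathbf w_{t+1}\leftarrow B\,\nabla\Phi(\boldsymbol\theta_{t+1})$
> 5. **return** $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$

The algorithm uses $(T-1)n<m$ examples and observes at most $k+1$ attributes of each. An iteration takes $O(d)$ operations if its $n$ indices are drawn by the alias method (Vose, 1991), so the total time is $O(km+d)$.

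**Theorem 3.1.** *Suppose that (1) holds, and run Algorithm 2 for Ridge or Lasso regression with $\eta=\frac1{2B}\sqrt{2\Phi(\mathbf 0)/T}$. Its output satisfies $\|\bar{\mathbf w}\|_p\le B$, and whenever $\|\mathbf w_\star\|_p\le B$,*

$$\mathbf E[L_{\mathcal D}(\bar{\mathbf w})]\le L_{\mathcal D}(\mathbf w_\star)+4B^2\sqrt{\frac{d\,\Phi(\mathbf 0)}{km}} .$$

#### 3.1.1. Analysis

The proof uses two lemmas. Only the first concerns limited observation, and its bound involves neither $d$ nor $k$.

**Lemma 3.2.** *The output of* $\mathrm{BlockGrad}(\mathbf w)$ *satisfies $\mathbf E[\tilde{\mathbf g}]=\nabla L_{\mathcal D}(\mathbf w)$ and $\mathbf E\|\tilde{\mathbf g}\|_q^2\le4B^2$.*

*Proof.* Let $(\mathbf x,y,\hat y)$ come from a single execution of lines 2–4, and put $\mathbf h=(\hat y-y)\,\mathbf x$. Each entry $\tilde{\mathbf g}[i]$ has the same distribution as $\mathbf h[i]$. Since $\mathbf E[\hat y\mid\mathbf x,y]=\mathbf w^\top\mathbf x$, we get $\mathbf E[\tilde{\mathbf g}]=\mathbf E[\mathbf h]=\nabla L_{\mathcal D}(\mathbf w)$.

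If $p=1$, then $|\hat y|\le B\|\mathbf x\|_\infty\le B$, so $\|\tilde{\mathbf g}\|_\infty\le2B$ almost surely.

If $p=2$, then $\mathbf E[\hat y^2\mid\mathbf x,y]=B^2\sum_{j:\,\mathbf w[j]\ne0}\mathbf x[j]^2\le B^2$, so

$$\mathbf E\|\tilde{\mathbf g}\|_2^2=\mathbf E\|\mathbf h\|_2^2\le\mathbf E[(\hat y-y)^2]\le2\,\mathbf E[\hat y^2]+2\,\mathbf E[y^2]\le4B^2.\qquad\square$$

The second lemma is the standard full-information regret bound.

**Lemma 3.3.** *Given any vectors $\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_T$, let $\boldsymbol\theta_t=-\eta\sum_{s<t}\tilde{\mathbf g}_s$ and $\mathbf w_t=B\nabla\Phi(\boldsymbol\theta_t)$. Then $\|\mathbf w_t\|_p\le B$, and whenever $\|\mathbf w_\star\|_p\le B$,*

$$\sum_{t=1}^T\tilde{\mathbf g}_t^\top(\mathbf w_t-\mathbf w_\star)\le B\left(\frac{\Phi(\mathbf 0)}\eta+\frac\eta2\sum_{t=1}^T\|\tilde{\mathbf g}_t\|_q^2\right).$$

*Proof.* Write $Z=\sum_i\cosh\boldsymbol\theta[i]$. Differentiating gives, for every $\mathbf v\in\mathbb R^d$,

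$$\begin{aligned}
p=2:&\quad\nabla\Phi=\frac{\boldsymbol\theta}{\Phi}, &\quad \mathbf v^\top\nabla^2\Phi\,\mathbf v&=\frac{\|\mathbf v\|_2^2-(\mathbf v^\top\nabla\Phi)^2}{\Phi};\\
p=1:&\quad\nabla\Phi[i]=\frac{\sinh\boldsymbol\theta[i]}{Z}, &\quad \mathbf v^\top\nabla^2\Phi\,\mathbf v&=\sum_i\frac{\cosh\boldsymbol\theta[i]}{Z}\,\mathbf v[i]^2-(\mathbf v^\top\nabla\Phi)^2 .
\end{aligned}$$

In both cases $\|\nabla\Phi\|_p\le1$, which is the first claim, and $\mathbf v^\top\nabla^2\Phi\,\mathbf v\le\|\mathbf v\|_q^2$. By Taylor's theorem,

$$\Phi(\boldsymbol\theta_{t+1})\le\Phi(\boldsymbol\theta_t)-\frac\eta B\,\tilde{\mathbf g}_t^\top\mathbf w_t+\frac{\eta^2}2\|\tilde{\mathbf g}_t\|_q^2 .$$

The second claim follows by summing over $t$ and comparing with

$$\Phi(\boldsymbol\theta_{T+1})\ge\|\boldsymbol\theta_{T+1}\|_q\ge\frac1B\,\boldsymbol\theta_{T+1}^\top\mathbf w_\star=-\frac\eta B\sum_{t=1}^T\tilde{\mathbf g}_t^\top\mathbf w_\star.\qquad\square$$

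*Proof (of Theorem 3.1).* By Lemma 3.3 the iterates lie in the ball of radius $B$, and so does their average. For the analysis only, let $\tilde{\mathbf g}_T$ be the output of one more call $\mathrm{BlockGrad}(\mathbf w_T)$ on independent examples. This does not affect $\bar{\mathbf w}$.

Every call uses fresh examples. Hence Lemma 3.2 gives $\mathbf E[\tilde{\mathbf g}_t\mid\mathbf w_t]=\nabla L_{\mathcal D}(\mathbf w_t)$ and $\mathbf E\|\tilde{\mathbf g}_t\|_q^2\le G^2$, where $G=2B$. The step size is $\eta=\frac1G\sqrt{2\Phi(\mathbf 0)/T}$. By convexity of $L_{\mathcal D}$ and then Lemma 3.3,

$$\begin{aligned}
\mathbf E[L_{\mathcal D}(\bar{\mathbf w})]-L_{\mathcal D}(\mathbf w_\star)
&\le\frac1T\sum_{t=1}^T\mathbf E\big[L_{\mathcal D}(\mathbf w_t)-L_{\mathcal D}(\mathbf w_\star)\big]
\le\frac1T\sum_{t=1}^T\mathbf E\big[\tilde{\mathbf g}_t^\top(\mathbf w_t-\mathbf w_\star)\big]\\
&\le B\left(\frac{\Phi(\mathbf 0)}{\eta T}+\frac{\eta G^2}2\right)=BG\sqrt{\frac{2\Phi(\mathbf 0)}T}.
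\end{aligned}\tag{2}$$

Substituting $G=2B$ and $T\ge km/2d$ completes the proof. $\square$

### 3.2. Two remarks

**High probability for Lasso.** Hazan and Koren left high-probability bounds open for their algorithms. For our Lasso algorithm such a bound is immediate. Since $\|\tilde{\mathbf g}_t\|_\infty\le2B$, the average of $\tilde{\mathbf g}_t^\top(\mathbf w_t-\mathbf w_\star)$ is almost surely at most the right-hand side of (2). Given the past, the martingale difference $(\nabla L_{\mathcal D}(\mathbf w_t)-\tilde{\mathbf g}_t)^\top(\mathbf w_t-\mathbf w_\star)$ lies in an interval of length $8B^2$. By the Azuma–Hoeffding inequality, the average of these differences exceeds $a>0$ with probability at most $\exp(-Ta^2/32B^4)$. So with probability at least $1-\gamma$,

$$L_{\mathcal D}(\bar{\mathbf w})\le L_{\mathcal D}(\mathbf w_\star)+4B^2\sqrt{\frac d{km}}\left(\sqrt{\log2d}+2\sqrt{\log(1/\gamma)}\right).$$

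**Arbitrary sequences.** The original proof bounds, along the way, the expected regret on any fixed sequence of examples. To obtain this too, let $m=nT$ and match the blocks to the $n$ examples of each call by a uniformly random cyclic shift. Each entry of $\tilde{\mathbf g}_t$ then comes from a uniformly random example of that call. Lemma 3.2 therefore holds with $\mathcal D$ replaced by the uniform distribution on those examples, and the last two inequalities of (2) bound the expected average regret.

## 4. Support-vector regression

For SVR, Hazan and Koren require the attribute budget to hold only in expectation. They approximate the loss by an analytic function and estimate its derivative through a randomized Taylor series. Under this kind of budget both steps can be dropped, because $n$ examples can pool their budgets and spend them on one.

In this section $p=q=2$, and $f$ may be any convex 1-Lipschitz function. We write $f'$ for its right derivative, so $|f'|\le1$. Replace BlockGrad by the following procedure.

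> **Procedure 3** PooledGrad
>
> **Input:** regressor $\mathbf w$
>
> 1. Take $n$ fresh examples and select one of them, $(\mathbf x,y)$, uniformly at random
> 2. Observe all of $\mathbf x$ and **return** $\tilde{\mathbf g}=f'(\mathbf w^\top\mathbf x-y)\,\mathbf x$

**Theorem 4.1.** *Suppose that (1) holds, and run Algorithm 2 with Procedure 3 and $\eta=\sqrt{2/T}$. The expected number of attributes observed in each example is at most $k$, and $\|\bar{\mathbf w}\|_2\le B$. If $m\ge4B^2d/k\varepsilon^2$, then $\mathbf E[L_{\mathcal D}(\bar{\mathbf w})]\le L_{\mathcal D}(\mathbf w_\star)+\varepsilon$ whenever $\|\mathbf w_\star\|_2\le B$.*

*Proof.* Each example is read with probability at most $1/n$, and $d/n\le k$. The norm bound follows from Lemma 3.3. The vector $\mathbf E[\tilde{\mathbf g}]$ is a subgradient of $L_{\mathcal D}$ at $\mathbf w$, and $\|\tilde{\mathbf g}\|_2\le1$. So (2) holds with $G=1$, and the expected excess risk is at most $B\sqrt{2/T}\le2B\sqrt{d/km}\le\varepsilon$. $\square$

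Since $(B/\varepsilon)^2\le\exp(1+\log^2(B/\varepsilon))$, this implies the SVR bound of Hazan and Koren.

Procedure 3 occasionally reads a whole example, as the model permits. A polynomial bound is also possible with a worst-case budget that does not depend on $d$. Like Bullins et al. (2016), we evaluate $f'$ at an estimated prediction.

**Theorem 4.2.** *Suppose that (1) holds, let $0<\varepsilon\le B$, and put $N=\lceil16B^2/\varepsilon^2\rceil$. Expected excess risk $\varepsilon$ is attainable from $O(B^4d/k\varepsilon^4)$ examples, observing in each at most $k+1$ attributes in expectation and never more than $k+N$.*

*Proof.* Modify BlockGrad as follows. For each block, take $N$ fresh examples and use only one of them, selected uniformly. On it, average $N$ independent draws of $\hat y$ and subtract $y$, calling the result $\hat r$. In line 5, replace $\hat y-y$ by $s=f'(\hat r)$. An example then costs at most $k+N$ attributes, and at most $(k+N)/N\le k+1$ in expectation.

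Comparing entries as in Lemma 3.2 gives $\mathbf E[\tilde{\mathbf g}]=\mathbf E[s\,\mathbf x]$ and $\mathbf E\|\tilde{\mathbf g}\|_2^2=\mathbf E\|s\,\mathbf x\|_2^2\le1$. Let $r=\mathbf w^\top\mathbf x-y$ and $r_\star=\mathbf w_\star^\top\mathbf x-y$. Given the example, $\hat r$ has mean $r$ and variance at most $B^2/N$, so $\mathbf E|\hat r-r|\le\varepsilon/4$. As $f$ is convex and 1-Lipschitz,

$$f(r)-f(r_\star)\le|\hat r-r|+s\,(\hat r-r_\star)\le2|\hat r-r|+s\,(r-r_\star).$$

Taking expectations gives $L_{\mathcal D}(\mathbf w)-L_{\mathcal D}(\mathbf w_\star)\le\varepsilon/2+\mathbf E[\tilde{\mathbf g}]^\top(\mathbf w-\mathbf w_\star)$.

Now run Algorithm 2 with $T=\lceil8B^2/\varepsilon^2\rceil$ and $\eta=\sqrt{2/T}$. The computation (2) holds with $G=1$ and an additional term $\varepsilon/2$, so the expected excess risk is at most $\varepsilon/2+B\sqrt{2/T}\le\varepsilon$. Fewer than $nNT=O(B^4d/k\varepsilon^4)$ examples are used. $\square$

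## 5. Conclusions and Open Questions

For least-squares regression, $\lceil d/k\rceil$ partially observed examples yield a gradient estimate with the mean and the norm bound of a fully observed one. The Ridge and Lasso bounds of Hazan and Koren are thus the full-information bounds for a sample of size about $km/d$.

Our high-probability argument covers Lasso only, since for Ridge we control just the second moment of $\hat y$. It would be useful to have an equally short argument in that case. For SVR, we do not know whether the sample complexity of Theorem 4.1 can be attained under both budget constraints of Theorem 4.2.
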